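# A Sampling Dichotomy for Continuous Time Discrete Denoising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which forward processes allow a discrete denoising model to generate $D$ tokens with polynomially fewer than $D$ network evaluations, whatever the data distribution. For polynomially accurate networks, this is possible if and only if the token rate matrix is irreducible. The cost depends on the cycles of the transition graph. If every transition lies on a cycle of length at most $\ell$, where $\ell\ge3$, then $\widetilde O(D^{1-1/(\ell+1)})$ evaluations suffice. If some state lies on no cycle shorter than $\ell$, every sampler needs $\widetilde\Omega(D^{1-1/\ell})$. Infinitely many exponents therefore occur, and every reversible, irreducible rate matrix has exponent at most $3/4$. The upper bound comes from a corrector that removes the error of a parallel predictor exactly.

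## 1 Introduction

In the continuous time framework of Campbell et al. [1], each token is corrupted independently by a Continuous Time Markov Chain (CTMC) with rate matrix $R$, and a denoising network reverses the corruption. The user is free to choose $R$. That paper asks that the chain mix quickly and have computable transition probabilities. It ends by naming the number of network evaluations as a limitation, and the tuning of the corruption process as a direction for future work.

We show that these two issues are linked. Exact simulation of the reverse process uses about one evaluation per jump, which is of order $D$ in total. Later analyses of parallel samplers also give bounds that are at least linear in $D$ in the worst case [3–7]. For a family of random empirical measures, uniform noise is known to be faster than masking [8]. This leaves open what an arbitrary $R$ can achieve on arbitrary data, and which feature of $R$ is responsible.

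The feature is how many jumps the noise needs to undo one of its own jumps. A parallel sampler writes some wrong tokens. If the noise could plausibly have produced them, the network can still interpret the state and the mistakes can be repaired. If the noise almost never produces them, an accurate network may be useless after the first few mistakes.

Our contributions are as follows. We give a predictor-corrector scheme whose corrector cancels the predictor's error exactly. We use it to sample any distribution with sublinearly many evaluations, for every irreducible $R$. We then prove a lower bound for every $R$ and every sampler. Together, these results give a complete dichotomy between sublinear and linear cost. They also give an infinite hierarchy of exponents, which we locate closely but not exactly.

All proofs are in the Appendix.

## 2 Background on Discrete Denoising Models

Let $\mathcal X$ be an alphabet of size $S\ge2$, let $R$ be a rate matrix on $\mathcal X$, and put $P_t=e^{tR}$. A scalar noise schedule only changes time, so we omit it. We assume throughout that $R$ has a unique stationary distribution.

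The forward process starts from $X_0\sim p_{\rm data}$ on $\mathcal X^D$ and evolves each coordinate independently. Its marginal is $q_t$, and the *denoiser* is
$$p_t^d(a\mid x)=\mathbb P(X_0^d=a\mid X_t=x).$$

Write $x^{d\to y}$ for $x$ with coordinate $d$ replaced by $y$. Suppose that $R$ is irreducible and $t>0$. The denoiser then gives all neighboring ratios and the reverse rates [1]:
$$
\frac{q_t(x^{d\to y})}{q_t(x)}=\sum_a p_t^d(a\mid x)\frac{P_t(a,y)}{P_t(a,x^d)},
\qquad
\hat R_t(x,x^{d\to y})=R(y,x^d)\frac{q_t(x^{d\to y})}{q_t(x)}. \tag{1}
$$

We also use the leave-one-out posterior
$$
u_t^d(a)=\mathbb P(X_0^d=a\mid X_t^{\setminus d}=x^{\setminus d})\ \propto\ \frac{p_t^d(a\mid x)}{P_t(a,x^d)}. \tag{2}
$$
In terms of it, the ratio in (1) equals $(u_t^dP_t)(y)/(u_t^dP_t)(x^d)$.

## 3 The Cost of a Forward Process

### 3.1 Network evaluations

One *evaluation* submits a pair $(t,x)$ and returns probability vectors $\hat p_t^d(\cdot\mid x)$ for all $D$ coordinates. The network is *$M$-accurate* if
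$$
\mathbb E_{x\sim q_t}\sum_{d=1}^D\big\|\hat p_t^d(\cdot\mid x)-p_t^d(\cdot\mid x)\big\|_1\le M
\quad\text{for every }t. \tag{3}
$$
This is an average over noised data. It places no constraint on any individual input.

A sampler knows $R$ and $D$, and learns about $p_{\rm data}$ only through evaluations. It may be randomized and adaptive, and may compute freely between evaluations. As in [1], the data and the noise share one alphabet, so $p_{\rm data}$ ranges over all distributions on $\mathcal X^D$.

Define $\alpha(R)$ as the infimum of the exponents $a$ with the following property. For some $A>0$, a sampler reaches total variation error $1/2$ with $O(D^a)$ expected evaluations, for every $p_{\rm data}$ and every $D^{-A}$-accurate network.

### 3.2 Return lengths

Draw an edge $y\to y'$ whenever $y\ne y'$ and $R(y,y')>0$. Let $\operatorname{dist}$ denote directed distance in this graph. We use two measures of how long it takes to return:
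$$
\ell^+=\max_{y\to y'}\{1+\operatorname{dist}(y',y)\},
\qquad
\ell^-=\max_{(b,I)}\ \min_{y\notin I}\{\operatorname{dist}(b,y)+\operatorname{dist}(y,I)\}.
$$
The second maximum is over pairs with $b\in I\subsetneq\mathcal X$ such that some edge from $b$ leaves $I$.

These lengths have three elementary properties.

- We have $2\le\ell^-\le\ell^+$. For the second inequality, take $y$ to be an out-neighbor of $b$ outside $I$.
- Taking $I=\{b\}$ shows that $\ell^-$ is at least the length of the shortest cycle through $b$.
- Both lengths are finite exactly when $R$ is irreducible. If $R$ is reducible, take $I$ to be the complement of its closed class.

Below, $c$ and $C$ are positive constants that may depend on $R$, but not on $D$ or $p_{\rm data}$. They may change from line to line.

## 4 Efficient Backward Sampling

In Sections 4.1–4.3, $R$ is irreducible. We first describe the sampler with the exact denoiser.

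### 4.1 Choice of Predictor

Suppose we hold $x\sim q_{t_+}$ and want to reach time $t_-=t_+-s$. We begin by adding noise. Draw an *anchor* $z\sim P_s^{\otimes D}(x,\cdot)$, which belongs to time $t_z=t_++s$.

One evaluation at $(t_z,z)$ gives the leave-one-out posteriors $\hat u^d$ through (2). Put $\hat m_t^d=\hat u^dP_t$. The predictor moves the coordinates independently, backwards in time, with rates
$$
A_t^d(y',y)=R(y,y')\frac{\hat m_t^d(y)}{\hat m_t^d(y')}. \tag{4}
$$
Let $A_t$ be the resulting generator on $\mathcal X^D$. Running it needs no further evaluations. Between times $t$ and $t'<t$, coordinate $d$ moves from $y'$ to $y$ with probability
$$\hat m_{t'}^d(y)\,P_{t-t'}(y,y')\big/\hat m_t^d(y').$$

We will keep the sampler on the conditional path
$$\pi_t(x)=\mathbb P(X_t=x\mid X_{t_z}=z).$$
The anchor has two roles. It fixes the predictor's rates, and it leaves enough randomness in $x$ to absorb the predictor's mistakes.

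### 4.2 Predictor-Corrector

For neighboring states $x,x'$, the net probability flow that the predictor misses, divided by $\pi_t(x)$, is
$$
\phi_t(x,x')=(\hat R_t-A_t)(x,x')-\frac{\pi_t(x')}{\pi_t(x)}(\hat R_t-A_t)(x',x).
$$
Set $g_t(x)=-\sum_{x'}\phi_t(x,x')$. Then
$$
\pi_t(x)\phi_t(x,x')=-\pi_t(x')\phi_t(x',x),
\qquad
g_t\pi_t=\pi_t(\hat R_t-A_t). \tag{5}
$$

One evaluation at $(t,x)$ gives every $\phi_t(x,x')$. This follows from (1) and
$$
\frac{\pi_t(x^{d\to y})}{\pi_t(x)}
=\frac{q_t(x^{d\to y})}{q_t(x)}\,
\frac{P_{t_z-t}(y,z^d)}{P_{t_z-t}(x^d,z^d)}.
$$

Fix $\lambda>0$, and write $r_\pm=\max(\pm r,0)$.

> **Algorithm 1 (one window).** Run the predictor from $t_+$ to $t_-$. Pause it at the points of a Poisson process of rate $\lambda$. At each pause, hold $t$ fixed and repeat:
>
> 1. Evaluate the network at $(t,x)$. Put
> $$Z_t(x)=\sum_{x'}\phi_t(x,x')_++(\lambda+g_t(x))_+.$$
> 2. Move to each neighbor $x'$ with probability $\phi_t(x,x')_+/Z_t(x)$.
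> 3. With the remaining probability, end the pause and resume the predictor.

The corrector of [1] preserves $q_t$. Ours instead transports exactly the mass that the predictor has misplaced.

Define the *ideal process* by raising the pause rate at $x$ from $\lambda$ to
$$\tilde\lambda_t(x)=\lambda+(\lambda+g_t(x))_-.$$
It is used only in the analysis.

**Proposition 1.** *Started from $\pi_{t_+}$, the ideal process has law $\pi_t$ at every time in the window. Its expected number of corrector evaluations per unit time is at most*
$$
\mathbb E_{\pi_t}\Big[\tilde\lambda_t(X)+\sum_{x'\ne X}\big|(\hat R_t-A_t)(X,x')\big|\Big].
$$

It remains to choose $\lambda$ so that the extra pauses almost never occur.

### 4.3 Error Bound

Fix $\varepsilon\in(0,1/2]$, and put
$$k=\max(\ell^+,3),\qquad L=C_0\log(D/\varepsilon).$$
Choose an integer $T$ of order $\log(D/\varepsilon)$ and a dyadic number $\delta$ of order $\varepsilon/D$. Divide $[\delta,T]$ into blocks $[h,2h]$ below time one, and unit blocks above it. For a unit block, set $h=1$.

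For each block put $v=Dh^{k+1}$. There are two cases.

- If $v\ge1$, the block is *fast*. Divide it into $\lceil\sqrt v\rceil$ equal windows. Use Algorithm 1 on each, with a fresh anchor and $\lambda=C_1LDv^{-1/4}$.
- If $v<1$, the block is *slow*. Use Algorithm 1 with no anchor, so that $\pi_t=q_t$, and with $A_t=0$ and $\lambda=C_1(D+L/h)$.

The sampler starts from the product stationary distribution at time $T$ and returns its state at time $\delta$. The constants $C_0$ and $C_1$ are chosen sufficiently large. In the next two propositions, expectations also average over the anchor.

**Proposition 2.** *We have $\mathbb E(\lambda+g_t)_-\le CD^2e^{-L}/h$ throughout every block.*

**Proposition 3.** *The integral over a block of*
$$\mathbb E\sum_{x'\ne X_t}\big|(\hat R_t-A_t)(X_t,x')\big|$$
*is at most $C\sqrt L\,hDv^{-1/4}$ for a fast block, and at most $ChD$ for a slow block.*

**Theorem 1.** *Let $R$ be irreducible and let $k=\max(\ell^+,3)$. There are constants $A,C$, depending only on $R$, with the following property. For every $D$, every $p_{\rm data}$, every $\varepsilon\in(0,1/2]$ and every $(\varepsilon/D)^A$-accurate network, the sampler above, with a cap on its running time, has total variation error at most $\varepsilon$. Its expected number of evaluations is at most*
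$$
C\,D^{\,1-\frac1{k+1}}\log^2(D/\varepsilon).
$$

The theorem needs no positivity, smoothness or mixing assumption on the data. By comparison, the bound in [1] assumes bounded ratios and slowly varying rates, and calls for order $D^2$ steps.

### 4.4 Lower Bound

**Theorem 2.** *Fix $R$ and $A>0$. Suppose a sampler has total variation error at most $1/2$ for every $p_{\rm data}$ and every $D^{-A}$-accurate network. For all sufficiently large $D$, its expected number of evaluations on some such instance is at least*
$$
c\,\frac{D^{\,1-1/\ell^-}}{\log^7D},
$$
*where $1/\infty=0$.*

The proof hides one bit in each token through a randomized encoding. The encoding is chosen so that, at a secret time of order $D^{-1/\ell^-}$, the noise acts on those bits almost exactly as an erasure channel. Its token marginal does not depend on the secret time. We then condition on a hash of the bits. An accurate network can conceal this constraint unless a query hits a very narrow entropy threshold.

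**Corollary 1.** *We have $\alpha(R)<1$ if and only if $R$ is irreducible. In that case,*
$$
1-\frac1{\ell^-}\ \le\ \alpha(R)\ \le\ 1-\frac1{1+\max(\ell^+,3)}.
$$

## 5 Related Work

Uniformization gives exact simulation with a nearly linear number of evaluations [3]. For uniform noise, the tau-leaping analysis of [1] was improved in [4, 5], reaching $\widetilde O(D/\varepsilon)$ steps for KL error $\varepsilon$. For uniform and remasking noise, [6] replaces $D$ by the dual total correlation, which can itself be of order $D$. Gibbs correctors give logarithmic dependence on accuracy, at a cost governed by a mixing parameter [7]. Several of these results need much less network accuracy than Theorem 1.

The closest work is that of Chen and Wang [8]. For a family of random empirical measures, they prove that uniform diffusion takes $\widetilde\Theta(\sqrt D)$ evaluations, and they separate it from masking. For Gaussian noise, Xun and Price [9] prove an $\widetilde\Omega(\sqrt D)$ lower bound, which is matched in [10]. Our results concern the dependence on a general rate matrix, over all data distributions.

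Several ingredients come from earlier work.

- The predictor is the leave-one-out step of [6, 11], evaluated at an anchor. The entropy telescoping in Proposition 3 is related to [5, 6].
- Offsetting the divergence of a generator by a state-dependent restart rate is the idea of the Restore process [12]. Following a conserved flow until it exits is also the principle behind flow networks [13].
- The network that imitates a null model away from a critical window follows [8, 9]. Codes were used for masked sampling lower bounds in [14, 15], and our variance calculation is the leftover hash argument [16].
- The special role of erasure-like channels is familiar from the theory of singular channels [17].

The anchored corrector and the encoding that turns a general CTMC into an approximate erasure channel are the steps specific to this paper.

## 6 Examples

| Forward process | $\ell^-=\ell^+$ | Bounds on $\alpha(R)$ |
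|---|---:|---:|
| Any reversible irreducible chain | $2$ | $[1/2,\ 3/4]$ |
| Cyclic counter $y\to y+1\pmod S$, $S\ge3$ | $S$ | $[1-1/S,\ 1-1/(S+1)]$ |
| Token $\to m_1\to\cdots\to m_r\to$ any token, $r\ge2$ | $r+1$ | $[r/(r+1),\ (r+1)/(r+2)]$ |
| Absorbing chain [2], or pure death chain | $\infty$ | at least $1$ |

The first row includes the uniform, ordinal Gaussian and birth/death matrices of [1].

The second row shows that infinitely many exponents occur, because the intervals for $S$ and $S+2$ are disjoint. It also shows that the design criteria of [1] do not determine the sampling cost. The one-way and two-way walks on a cycle have the same stationary distribution, and both mix in time $O(\log D)$ on $D$ tokens. For $S\ge5$, the one-way walk nevertheless requires polynomially more evaluations.

## 7 Discussion

We have characterized the rate matrices that allow a polynomial worst-case speedup, and related the size of that speedup to return lengths.

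We have not determined the exponent exactly. When $\ell^-=\ell^+=\ell\ge3$, our bounds place $1/(1-\alpha)$ in $[\ell,\ell+1]$. They leave a larger gap for reversible chains, and for graphs with $\ell^-<\ell^+$.

The alphabet is fixed, and the constants can grow quickly with $S$. The upper bound requires polynomially small network error. Finally, the lower bound lets the data use every state. If some states are reserved for noise, the upper bound still applies, but the lower bound needs a separate argument.

# Appendix

Appendix A collects the elementary estimates that we need. Appendix B proves the three propositions and then the two theorems.

## A Primer on Transition Probabilities

Write $R=\rho(Q-\mathrm{Id})$, where $Q$ is stochastic with positive diagonal. Expanding $P_t=e^{-\rho t}\sum_j(\rho t)^jQ^j/j!$ gives, for $0<t\le3$,
$$
c\,t^{\operatorname{dist}(y,y')}\le P_t(y,y')\le C\,t^{\operatorname{dist}(y,y')}. \tag{6}
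$$
All three expressions are read as zero when the distance is infinite. If $R$ is irreducible, the entries of $P_t$ are also bounded below uniformly for $t\ge1$.

Now let $R$ be irreducible and consider a block of scale $h$. At all times in the block, and at its anchor times, $P_t(y,y')$ is comparable to $h^{\operatorname{dist}(y,y')}$. For an edge $y\to y'$, we have $\operatorname{dist}(y,y')=1$ and $\operatorname{dist}(y',y)\le k-1$. The triangle inequality therefore gives
$$
\frac{P_t(a,y)}{P_t(a,y')}\le\frac Ch,\qquad
\frac{P_t(a,y')}{P_t(a,y)}\le\frac C{h^{k-1}},\qquad
\frac{P_\sigma(y',y'')}{P_\sigma(y,y'')}\le\frac Cs, \tag{7}
$$
for all symbols $a,y''$ and all $\sigma\in[s,2s]$.

We also use Bernstein's inequality. Independent centered variables, bounded by $B$ in absolute value and with total variance $V$, satisfy
$$
\mathbb P\Big(\Big|\sum_i\xi_i\Big|>\sqrt{2VL}+BL\Big)\le2e^{-L}. \tag{8}
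$$

## B Proofs

### B.1 Proof of Proposition 1

Fix the anchor and the time, and suppress $t$. Since $(\lambda+g)_+=\tilde\lambda+g$,
$$
Z(x)=\tilde\lambda(x)+\sum_{x'}\phi(x,x')_-\ \ge\lambda. \tag{9}
$$

Let $U(x,x')=\phi(x,x')_+/Z(x)$ be the substochastic kernel of the corrector, and put $w=\pi Z$. By (5) and (9),
$$w=\tilde\lambda\pi+wU.$$
The state space is finite and $\tilde\lambda\pi$ is strictly positive. Hence $wU\le(1-\eta)w$ for some $\eta>0$, and so
$$
w=\sum_{j\ge0}(\tilde\lambda\pi)U^j.
$$

Thus pauses that start with intensity $\tilde\lambda\pi$ terminate almost surely, and they visit states with intensity $w$. They end at $x$ with intensity
$$
w(x)\frac{\tilde\lambda(x)+g(x)}{Z(x)}=(\tilde\lambda(x)+g(x))\pi(x).
$$
Their net contribution to the evolution of the law is therefore $g\pi$. Adding the predictor gives $\pi A+g\pi=\pi\hat R$, by (5).

The reverse process conditioned on the anchor still has rates $\hat R_t$, so $-\partial_t\pi_t=\pi_t\hat R_t$. Uniqueness for the finite-state Kolmogorov equation proves the first claim.

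The evaluation rate is
$$\sum_xw(x)=\mathbb E_\pi\tilde\lambda+\sum_{x,x'}\pi(x)\phi(x,x')_-.$$
Each unordered pair of neighbors contributes the absolute value of its net missing flow. This is at most the sum of the absolute values of its two directed missing flows, which proves the second claim. ∎

### B.2 Proof of Proposition 2

Conditional on $X_0^d=a$, coordinate $d$ has reverse rates
$$
K_{t,a}(y',y)=R(y,y')\frac{P_t(a,y)}{P_t(a,y')}.
$$
By (7), these rates and the rates (4) are at most $C/h$.

Let $\kappa_t^d$ be the total rate of $K_{t,X_0^d}$ out of $X_t^d$. Given $X_0$, these variables are independent and lie in $[0,C/h]$. Each has mean at most $C$, because its mean is the expected forward jump rate.

We will use the following bound twice. Let $Y$ be a sum of $D$ conditionally independent variables in $[0,C/h]$, each with conditional mean at most $C$. Then $\mathbb E e^{chY}\le e^{ChD}$, and therefore
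$$
\mathbb P\big(Y>C(D+L/h)\big)\le e^{-L}. \tag{10}
$$
By Jensen's inequality, the same bound holds for any conditional expectation of $Y$.

**Slow blocks.** Here $A_t=0$, so
$$
-g_t(X_t)\le\sum_{x'\ne X_t}\hat R_t(X_t,x')
=\mathbb E\Big[\sum_d\kappa_t^d\ \Big|\ X_t\Big]\le CD/h.
$$
Now (10) gives $\mathbb E(\lambda+g_t)_-\le CDe^{-L}/h$.

**Fast blocks.** Given $X_0$ and $z$, the coordinates of $X_t$ are independent, with laws
$$
\beta_d(y)=\frac{P_t(X_0^d,y)\,P_{t_z-t}(y,z^d)}{P_{t_z}(X_0^d,z^d)}.
$$
These satisfy $-\partial_t\beta_d=\beta_dK_{t,X_0^d}$. Define
$$
G_d=\frac{\big(\beta_d(K_{t,X_0^d}-A_t^d)\big)(X_t^d)}{\beta_d(X_t^d)},
\qquad G=\sum_dG_d.
$$
The law $\pi_t$ is a mixture of the products $\prod_d\beta_d$, with weights $\mathbb P(X_0=\cdot\mid z)$. Hence (5) gives
$$
g_t(X_t)=\mathbb E[G\mid X_t,z]. \tag{11}
$$

Given $(X_0,z)$, the $G_d$ are independent and centered. An inflow term in $G_d$ is a rate times $\beta_d(y')/\beta_d(y)$, where $y\to y'$ is an edge. Applying all three bounds in (7), and using $s\ge h/(2\sqrt v)$, we get
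$$
|G_d|\le B:=\frac{C}{h^ks}\le\frac{CD}{\sqrt v}. \tag{12}
$$

Let $\Phi$ be the conditional expectation, given $(X_0,z)$, of the total outgoing rate of all the $K_{t,X_0^d}$ and $A_t^d$. Expected inflow equals expected outflow, so
$$
\sum_d\mathbb E\big[|G_d|\mid X_0,z\big]\le2\Phi,
\qquad
\operatorname{Var}(G\mid X_0,z)\le2B\Phi.
$$

To bound $\Phi$, separate the cases $X_t^d=z^d$ and $X_t^d\ne z^d$. The entries of $P_t$ and $P_{t_z}$ are comparable. In the first case, the two outgoing rates are therefore at most $C\kappa_{t_z}^d$ and $C\,\mathbb E[\kappa_{t_z}^d\mid z]$. In the second case, both are at most $C/h$. Thus
$$
\Phi\le C\big(Y+\mathbb E[Y\mid z]\big),
\qquad
Y=\sum_d\Big(\kappa_{t_z}^d+\frac{1-\beta_d(z^d)}h\Big).
$$

Given $X_0$, the summands of $Y$ are independent and lie in $[0,C/h]$. Their means are bounded, because $\mathbb P(X_t^d\ne X_{t_z}^d\mid X_0)\le Cs\le Ch$. A fast block has $h\ge1/D$. So (10) shows that $\Phi\le CDL$, except with probability $2e^{-L}$.

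By (8) and (12), we now have $|G|\le CLDv^{-1/4}\le\lambda$, except with probability $4e^{-L}$. Also $|G|\le DB\le CD^2$ always. Finally, (11) and Jensen's inequality give
$$
\mathbb E(\lambda+g_t)_-\le\mathbb E(\lambda+G)_-\le CD^2e^{-L}.
$$
∎

### B.3 Proof of Proposition 3

In a slow block, the integrand is the expected reverse jump rate. This equals the expected forward jump rate, which is at most $CD$.

Consider a fast block, a coordinate $d$, and an edge $y\to y'$. Write
$$u=u_t^d,\qquad \hat u=u_{t_z}^d,\qquad m=uP_t,\qquad \hat m=\hat uP_t.$$
Given the other coordinates at times $t$ and $t_z$, the law of $X_t^d$ is $m$. This edge therefore contributes
$$
R(y,y')\,\mathbb E\frac{|m(y)\hat m(y')-m(y')\hat m(y)|}{\hat m(y')} \tag{13}
$$
to the integrand.

The expression inside the absolute value is
$$
\sum_{a\ne b}P_t(a,y)P_t(b,y')\,(u_a\hat u_b-\hat u_au_b).
$$
Put $\eta=h^S$, which is constant on the block. The estimates in Appendix A give
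$$\hat m(y')\ge c\,P_t(b,y')\,(\hat u_b+\eta\hat u_a).$$
For a fixed pair $a\ne b$, write $w=u_b+\eta u_a$ and $\hat w=\hat u_b+\eta\hat u_a$. It follows that (13) is at most a constant times the sum, over such pairs, of
$$
e(t)=\mathbb E\Big|u_a-\frac{\hat u_a}{\hat w}\,w\Big|.
$$
On the event $\hat w=0$ we have $u_a=u_b=0$ almost surely, and the expression is read as zero.

The Markov property gives $\mathbb E[u\mid X_{t_z}^{\setminus d}]=\hat u$. The two nonnegative variables in the definition of $e(t)$ thus have the same mean, which is at most one. Define
$$
\Psi(t)=\mathbb E\Big[u_t^d(a)\log\frac{u_t^d(a)}{u_t^d(b)+\eta u_t^d(a)}\Big].
$$
Pinsker's inequality and the same martingale identity yield
$$e(t)^2\le2\big(\Psi(t)-\Psi(t_z)\big).$$

The function inside the expectation defining $\Psi$ is convex, so $\Psi$ is nonincreasing. Its values lie in $[-1,\log(1/\eta)]$, an interval of length at most $CL$.

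For each window, put $\Delta=\Psi(t_z-2s)-\Psi(t_z)$. Then $e(t)\le\sqrt{2\Delta}$ on that window. The intervals $[t_z-2s,t_z]$ cover almost every time at most twice, so the sum of the $\Delta$ is at most $CL$. There are $h/s$ windows, and Cauchy–Schwarz gives
$$
\int_{\rm block}e(t)\,dt\le C\sqrt{hsL}\le C\sqrt L\,hv^{-1/4}.
$$
Summing over coordinates, edges and pairs proves the proposition. ∎

### B.4 Proof of Theorem 1

**The ideal sampler.** Start the ideal process from $q_T$, with the exact denoiser. By Proposition 1, it has law $q_t$ at every window boundary and ends with law $q_\delta$.

By Proposition 2, its expected total number of extra pauses is at most $CLD^2e^{-L}$. This is at most $\varepsilon/10$ when $C_0$ is large.

A fast block uses $\lceil\sqrt v\rceil\le ChDv^{-1/4}$ anchor evaluations. By Propositions 1 and 3, its remaining expected cost is at most
$$
CLhDv^{-1/4}=CL\,D^{3/4}h^{(3-k)/4}\le CL\,D^{k/(k+1)}.
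$$
The last step uses $k\ge3$ and $h\ge D^{-1/(k+1)}$.

A slow block costs at most $C(hD+L)$, and has $hD\le D^{k/(k+1)}$. There are $O(L)$ blocks. The total expected cost is therefore at most
$$N_0=CL^2D^{k/(k+1)}.$$

**The endpoints.** The initialization error is at most $CDe^{-cT}$, and $\|q_\delta-p_{\rm data}\|_{\rm TV}\le CD\delta$. We choose $T$ and $\delta$ so that each is at most $\varepsilon/10$.

**Network error.** Let $\Lambda$ denote a sufficiently large fixed power of $D/\varepsilon$, which may grow from line to line. Every transition probability used as a denominator in (1), (2), (4) or $\phi_t$ is at least $1/\Lambda$.

Consequently $A_t$, $\phi_t$ and $g_t$ are $\Lambda$-Lipschitz functions of the network outputs in the $\ell_1$ norm. Identity (9) holds for any network outputs and gives $Z_t\ge\lambda\ge1$. The corrector's transition probabilities are therefore $\Lambda$-Lipschitz as well.

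Couple the implemented and ideal samplers until they first differ. In the ideal sampler, each anchor has law $q_{t_z}$. Given the anchor, the corrector visits states with intensity $\pi_tZ_t\le\Lambda\pi_t$.

We can therefore average the Lipschitz bounds using (3). The probability that network error separates the two samplers is at most $\Lambda M$. This is at most $\varepsilon/10$ when $M\le(\varepsilon/D)^A$ and $A$ is large enough.

**The cap.** Stop the implemented sampler after $10N_0/\varepsilon$ evaluations, and return an arbitrary state if that happens. The ideal sampler exceeds this cap with probability at most $\varepsilon/10$.

The five errors sum to less than $\varepsilon$. The samplers separate with probability at most $\varepsilon$, so the implemented sampler uses at most $N_0+\varepsilon(10N_0/\varepsilon)=11N_0$ evaluations in expectation. ∎

### B.5 Proof of Theorem 2

In this proof, $L=\log D$, entropies are in bits, and $D$ is large. Fix a constant $A'\ge A+10$.

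Choose $(b,I)$ attaining $\ell^-$. Put $J=\mathcal X\setminus I$, and fix an edge $b\to a$ with $a\in J$. For a sufficiently small constant $c_0$, set
$$t_0=c_0D^{-1/\ell^-},\qquad n=Dt_0.$$
Note that $n\ge c_0\sqrt D$. Draw a secret time $t_*$ uniformly from $[t_0,2t_0]$.

#### Step 1: Encoding a bit

Define a signed row vector $\mu$ by $\mu(b)=1$, $\mu=0$ on $I\setminus\{b\}$, and
$$
\mu|_J=-P_{t_*}(b,J)\,P_{t_*}(J,J)^{-1}.
$$
Here $P_{t_*}(b,J)$ and $P_{t_*}(J,J)$ denote submatrices. By construction, $\mu P_{t_*}$ vanishes on $J$.

Since $P_{t_*}(J,J)=\mathrm{Id}+O(t_0)$, its inverse has a convergent Neumann series. Each term contributing to $\mu(y)$ is a product along a walk from $b$ to $y$. Terms with at least $S$ factors sum to $O(t_0^S)$. So (6) and the triangle inequality give a constant $K\ge1$ such that
$$|\mu(y)|\le Kt_0^{\operatorname{dist}(b,y)}.$$

Define $\nu(b)=1$, $\nu=0$ on $I\setminus\{b\}$, and $\nu(y)=2Kt_0^{\operatorname{dist}(b,y)}$ on $J$. Then put
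$$
\nu_1=\frac{\nu+\mu}2,\qquad \nu_0=\frac{\nu-\mu}2.
$$
Both vectors are nonnegative. On $J$ both are at least $\nu/4$, and $\nu_0$ vanishes on $I$.

Draw a bit $\omega$ and a token $X$ with $\mathbb P(\omega=i,X=y)\propto\nu_i(y)$. Let $Y_t$ be the token after noising for time $t$. We write $\bar{\mathbb P}$ for the law of $D$ independent copies.

The token marginal is proportional to $\nu$, so **it does not depend on $t_*$**. Its denoiser $\bar p$ will be the null network. On inputs of probability zero, give $\bar p$ a fixed default value.

#### Step 2: The entropy threshold

For a single coordinate, put
$$r_t(y)=\mathbb P(\omega=0\mid Y_t=y),\qquad H(t)=H(\omega\mid Y_t).$$
We have $\mathbb P(\omega=0)\le Ct_0$. For $0<t\le3t_0$, estimate (6) gives
$$
\mathbb P(Y_t\in J)\le Ct_0,\qquad
\mathbb P(\omega=0,\ Y_t\in I)\le C/D. \tag{14}
$$
The second bound uses the definition of $\ell^-$. That probability is zero when $\ell^-=\infty$.

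Differentiating the conditional entropy gives
$$
H'(t)=\sum_{y\to y'}\mathbb P(Y_t=y)\,R(y,y')\,
\mathrm{KL}\big(\mathrm{Ber}(r_t(y))\,\|\,\mathrm{Ber}(r_t(y'))\big).
$$
For $t\le3t_0$ we have $\mathbb P(Y_t=b)\ge1/2$, $r_t(b)\le Ct_0$ and $r_t(a)\ge c$. When $c_0$ is small, the edge $b\to a$ alone shows that $H'(t)\ge c$ on this range. Since $H$ is nondecreasing everywhere,
$$
|H(t)-H(t_*)|\ge c\min(|t-t_*|,t_0)
\quad\text{for all }t\ge0. \tag{15}
$$

Call $t$ *near* if $|t-t_*|\le t_0L^3/\sqrt n$. Consider $y\in J$ reachable from $b$. For times in $[t_0/2,3t_0]$, the forward equation and (6) give
$$|\partial_t(\mu P_t)(y)|\le Ct_0^{\operatorname{dist}(b,y)-1}.$$
Both $(\nu_0P_t)(y)$ and $(\nu_1P_t)(y)$ are at least $ct_0^{\operatorname{dist}(b,y)}$, and they are equal at $t_*$. At near times, therefore,
$$
\Big|\log\frac{1-r_t(y)}{r_t(y)}\Big|\le\frac{CL^3}{\sqrt n}
\quad\text{for such }y. \tag{16}
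$$

We now pass to $D$ coordinates. With $\mathsf H_2$ the binary entropy, define
$$
\iota_t(\omega,y)=-\log_2\bar{\mathbb P}(\omega\mid Y_t=y),
\qquad
\mathcal H_t(y)=\sum_d\mathsf H_2(r_t(y^d)).
$$
Let $w_t=L^4$ at near times and $w_t=\sqrt n\,L^2$ otherwise. Define the typical set
$$
\mathcal T_t(y)=\{\omega:|\iota_t(\omega,y)-\mathcal H_t(y)|\le w_t\}.
$$
Call $y$ *regular at $t$* if it has positive null probability and $|\mathcal H_t(y)-DH(t)|\le\sqrt n\,L^2$. We claim that, uniformly in $t$ and $t_*$,
$$
\bar{\mathbb P}\big(Y_t\text{ is not regular, or }\omega\notin\mathcal T_t(Y_t)\big)\le CD^{-A'}. \tag{17}
$$

The summands of $\mathcal H_t(Y_t)$ lie in $[0,1]$ and have mean at most $Ct_0L$. So (8) gives the regularity part.

The difference $\iota_t-\mathcal H_t$ is a sum of independent centered variables. Given $r=r_t(Y_t^d)$, one summand has variance
$$
V(r)=r(1-r)\log_2^2\frac{1-r}r\le C(L^2r+1/D).
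$$
The total variance is thus at most $CnL^2$ at all times. At near times, (14) bounds the contribution from $I$ by $CL^2$. Equations (14) and (16) bound the contribution from $J$ by $CL^6$.

The self-information of one bit exceeds $x$ with probability at most $2^{1-x}$. We may therefore truncate each summand at $CL$, changing the probability and the total mean by at most $D^{-A'}$. Now (8) proves (17).

#### Step 3: The hard distributions

Given $t_*$, draw an integer $j$ uniformly from $[DH(t_*),\,DH(t_*)+\sqrt n]$. Then draw a uniformly random function $F:\{0,1\}^D\to\{0,1\}^j$. Define
$$
p_{\rm data}=\bar{\mathbb P}(X\in\cdot\mid F(\omega)=0),
\qquad
Z_F=2^j\,\bar{\mathbb P}(F(\omega)=0).
$$

We record a hashing estimate. Suppose that $\mathcal H_t(y)>j+2w_t$, and let $E$ be any event determined by $(\omega,X)$. Then
$$
\mathbb E_F\Big|2^j\bar{\mathbb P}(E,\,F(\omega)=0\mid y)-\bar{\mathbb P}(E\mid y)\Big|
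\le2\bar{\mathbb P}(\omega\notin\mathcal T_t(y)\mid y)+2^{-w_t/2}. \tag{18}
$$
The part outside $\mathcal T_t(y)$ is bounded by the first term. By independence of the values of $F$, the part inside has variance at most
$$
2^j\sum_{\omega\in\mathcal T_t(y)}\bar{\mathbb P}(\omega\mid y)^2
\le2^{\,j-\mathcal H_t(y)+w_t}\le2^{-w_t}.
$$

The same argument applies with no observation, using the width $\sqrt n\,L^2$. In that case the entropy is at least $DH(3t_0)\ge DH(t_*)+cn$. Hence $\mathbb E_F|Z_F-1|=o(1)$. We discard instances with $Z_F<1/2$, which have probability $o(1)$.

#### Step 4: An accurate network

Define a provisional network as follows. It returns the true denoiser when $y$ is regular at $t$ and one of these conditions holds:

1. $|\mathcal H_t(y)-j|\le2w_t$.
2. $\mathcal H_t(y)<j-2w_t$, and $F$ vanishes somewhere on $\mathcal T_t(y)$.

On every other input, and wherever the true denoiser is undefined, it returns $\bar p$. Let $e_t$ be its error, as defined by the left side of (3). We show that
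$$
\mathbb E_F[Z_Fe_t]\le CD^{1-A'}. \tag{19}
$$

First consider inputs that are irregular, or that have $\mathcal H_t(y)<j-2w_t$ with no zero of $F$ in $\mathcal T_t(y)$. Every pair $(\omega,y)$ that has $F(\omega)=0$ and produces such an input belongs to the event in (17). The $q_t$-mass of these inputs, multiplied by $Z_F$, therefore has expectation at most $CD^{-A'}$. Their error is at most $2D$.

The remaining inputs with nonzero error have $\mathcal H_t(y)>j+2w_t$. For them, put
$$N_{d,x}=2^j\bar{\mathbb P}(X^d=x,\,F(\omega)=0\mid y),\qquad x\in\mathcal X.$$
Bayes' rule and the triangle inequality give
$$
Z_Fq_t(y)\,\|p_t^d(\cdot\mid y)-\bar p_t^d(\cdot\mid y)\|_1
\le2\,\bar{\mathbb P}(Y_t=y)\sum_x\big|N_{d,x}-\bar p_t^d(x\mid y)\big|.
$$
Apply (18), sum over $d$ and $y$, and use (17). This proves (19).

Call a time *bad* if $e_t>D^{-A}$. The final network gives the true denoiser at bad times, and agrees with the provisional network at all other times. It satisfies (3) with $M=D^{-A}$ for every $t$.

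By (19) and Markov's inequality, each fixed time is bad on a retained instance with probability at most $D^{-2}$.

#### Step 5: A fixed query rarely reveals anything

Fix $(t,y)$ independently of $(t_*,j,F)$. The answer can differ from $\bar p$ only if the time is bad, or if $y$ is regular and condition 1 or 2 holds.

Under the entropy inequality in condition 2,
$$|\mathcal T_t(y)|\le2^{\mathcal H_t(y)+w_t}\le2^{j-w_t}.$$
So $F$ has a zero in this set with probability at most $2^{-w_t}$.

Regularity and condition 1 imply $D|H(t)-H(t_*)|\le4\sqrt n\,L^2$. By (15), the time $t$ must then be near. This has probability at most $2L^3/\sqrt n$ over $t_*$.

Given such a $t_*$, we have $w_t=L^4$, and $\mathcal H_t(y)$ does not depend on $j$. Condition 1 therefore has conditional probability at most $CL^4/\sqrt n$ over $j$.

Altogether, the probability that the instance is retained and the answer differs from $\bar p$ is at most
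$$
CL^7/n. \tag{20}
$$

#### Step 6: Conclusion

Let $\mathcal S$ be the set of $x$ that are regular at time zero and for which $F$ vanishes somewhere on $\mathcal T_0(x)$.

By (17), $\mathbb E_F[Z_F\,p_{\rm data}(\mathcal S^c)]\le CD^{-A'}$. Thus, with probability $1-o(1)$, the instance is retained and $p_{\rm data}(\mathcal S)\ge0.9$.

On the other hand, (15) shows that every regular $x$ has $\mathcal H_0(x)<j-2w_0$. The union bound from Step 5 then shows that any fixed $x$ belongs to $\mathcal S$ with probability $o(1)$, uniformly in $x$.

Suppose that a sampler has error at most $1/2$ and uses at most $N$ expected evaluations on every retained instance. Whenever $p_{\rm data}(\mathcal S)\ge0.9$, it returns a point of $\mathcal S$ within $10N$ evaluations with probability at least $0.9-0.5-0.1=0.3$.

Now run the same sampler, with the same internal randomness, against $\bar p$. In this run, its queries and output are independent of $(t_*,j,F)$. The two runs agree until an answer differs. Applying (20) to the first $10N$ queries of the null run gives
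$$
0.3-o(1)\le\frac{CNL^7}{n}+o(1).
$$
Hence $N\ge cn/L^7$. Since $n=c_0D^{1-1/\ell^-}$, this proves the theorem. ∎

Corollary 1 follows from Theorems 1 and 2, because $\ell^+<\infty$ for irreducible $R$ and $\ell^-=\infty$ otherwise.
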